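# A short proof of the GRID identification theorem, in corrected form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GRID procedure of Giordano, Lahiri and Parrella reads the structure of a regression function $m$ from the expected bandwidth derivatives of some kernel statistics. We show by integration by parts that these expectations are exact multiples of weighted averages of $\partial_j^2m$ and $\partial_i\partial_j^2m$. We assume a smooth $m$, a uniform design, a smoothing window inside the design cube, and a continuous, compactly supported, piecewise smooth product kernel of second order. The identity replaces the bias analysis of the local linear estimator on which the main GRID theorem was based. Its vanishing assertions follow at every such window. Its non-vanishing assertions are false if taken literally, and we prove them in two forms: (a) for every $m$, when the expectations are regarded as functions of the target point and the bandwidths, and interaction means $\partial_i\partial_j^2m\not\equiv0$; (b) exactly as printed, at any fixed window, for generic $m$. The same identity treats the square root transformation used to detect linear effects.

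**Keywords:** Variable selection, nonparametric regression, bandwidth derivative, zero bias transformation.

**AMS 2010 classifications:** 62G08, 62G05.

**JEL classifications:** C14.

## 1. Introduction

A kernel smoother reacts to a change of bandwidth in the directions in which the regression function bends. This makes bandwidth derivatives a natural tool for exploring a model of unknown form. To base tests on them, one must know which of them have mean zero.

Let $(X_t,Y_t)$, $t=1,\dots,n$, be i.i.d. observations from the model

$$Y_t=m(X_t)+\varepsilon_t, \tag{1}$$

where $X_t$ is uniform on $Q=[0,1]^d$, $m$ is smooth, and $\varepsilon_t$ is centred and independent of $X_t$. Let $C$ index the covariates which enter $m$ nonlinearly, and let $I^j$ index those which interact with the $j$-th one. In their working paper, cited below as GLP, Giordano, Lahiri & Parrella introduce kernel statistics $M_0,\dots,M_d$, depending on a target point $x$ and on bandwidths $H=diag(h_1,\dots,h_d)$. With $\theta_{ij}=E(\partial M_i/\partial h_j)$, their main result (Theorem 1 of GLP) asserts that

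$$\theta_{0j}\neq0\iff j\in C,\qquad\quad \theta_{ij}\neq0\iff j\in C,\ i\in I^j\quad(i\neq 0,j), \tag{2}$$

and gives the leading terms of these expectations.

Our purpose is to derive this result from one exact identity. Some care with the statement is needed, because (2) is false as printed. For $m(x)=(x_1-1/2)^3$ we have $\theta_{01}=0$ at the centre of the cube. For $m(x)=x_1^2+x_1x_2$ we have $\theta_{21}=0$ at every window inside the cube. Moreover, three conditions are left implicit in GLP: the window lies in $Q$, the kernel vanishes at the ends of its support, and its second moment is nonzero. None of them can be omitted. Under these conditions and the assumptions of GLP, we prove the following, for all $n$ and $d$.

(a) Every expectation which (2) declares to be zero is zero, at every $(x,H)$. The leading terms are those given by GLP, and the remainder has an explicit bound.

(b) As a function of $(x,H)$, $\theta_{0j}$ is nonzero if and only if $j\in C$, and $\theta_{ij}$ is nonzero if and only if $\partial_i\partial_j^2m\not\equiv0$. The latter is the notion of interaction on which the argument of GLP relies.

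(c) At any fixed $(x,H)$, statement (2) holds word for word for generic $m$, in the sense of Corollary 1.

Two lines of earlier work are relevant. The first uses bandwidth derivatives for variable selection, as in the RODEO of Lafferty & Wasserman (2008), who exclude degenerate target points by assuming that $|\partial_j^2m(x)|$ is bounded away from zero for the relevant covariates. GLP extend this approach to fixed bandwidths and to interactions. Their proof first obtains the conditional bias of the local linear estimator, along the lines of Ruppert & Wand (1994). This requires the inversion of a random moment matrix, a Taylor expansion involving derivatives up to order five, and block decompositions of the second and third derivatives. The expansion is then transferred to the $M_i$ and differentiated in $h_j$, remainder included. None of these steps is used here. A journal version appeared as Giordano, Lahiri & Parrella (2020). We have seen only its abstract, so our comparisons and corrections concern the working paper.

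The second line supplies our tools. The auxiliary kernel $L$ below is the zero bias density of Goldstein & Reinert (1997), which arose in Stein's method. Studying a smoother jointly in location and bandwidth is the scale space view of Chaudhuri & Marron (2000). For the Gaussian kernel, the relation between bandwidth derivatives and second derivatives is the heat equation; see Tanaka (2026) for a recent use in regression. Moving derivatives from a kernel to its target is also standard, as in Strähl, Ziegel & Dümbgen (2018). Our contribution is the observation that these devices evaluate the GRID expectations exactly.

Section 2 fixes the notation and the assumptions. Section 3 states the identity and applies it to the nonlinear and the linear effects. The proofs, which use no result from the papers cited above, are in the appendix.

## 2. Basics of the GRID statistics

Write $\Xi=\{1,\dots,d\}$ and let $\partial_j$ denote differentiation in the $j$-th coordinate. The nonlinear, irrelevant and linear covariates are indexed by

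$$C=\{j:\partial_j^2m\not\equiv0\},\qquad U=\{j:\partial_jm\equiv0\},\qquad A=\Xi\setminus(C\cup U).$$

We distinguish two sets of interactions,

$$I^j=\{i\in\Xi\setminus\{j\}:\partial_i\partial_jm\not\equiv0\},\qquad J^j=\{i\in\Xi\setminus\{j\}:\partial_i\partial_j^2m\not\equiv0\}.$$

Thus $J^j\subseteq I^j$ collects the covariates mixed with the *nonlinear part* of the $j$-th effect, and it is empty unless $j\in C$. GLP describe $I^j$ in words. For $j\in C$ their argument identifies it with $J^j$; see their formulas (12) and (36).

For a function $K$ of one variable put $K_h(v)=h^{-1}K(v/h)$, and for $v\in\mathbb R^d$ put $K_H(v)=\prod_kK_{h_k}(v_k)$. The statistics in formula (13) of GLP are

$$M_0=\frac1n\sum_{t=1}^nK_H(X_t-x)Y_t,\qquad M_i=\frac1n\sum_{t=1}^n\frac{X_{ti}-x_i}{h_i^2}K_H(X_t-x)Y_t\quad(i\in\Xi). \tag{3}$$

We study

$$\theta_{ij}(x,H)=E\left(\frac{\partial M_i}{\partial h_j}\right),\qquad j\in\Xi,\quad i\in\{0\}\cup\Xi,\quad i\neq j,$$

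where the derivatives exist almost surely. In the notation of GLP these are $E\{\dot M_{0j}\}$ and $E\{\dot M^{(i)}_{1j}\}$.

Let $\mu_r=\int u^rK(u)\,du$. The assumptions of GLP are the following.

A1) $H=diag(h_1,\dots,h_d)$, with positive entries which need not tend to zero.

A2) $K$ is zero outside $[-a,a]$ and belongs to $C^1[-a,a]$. It has $\mu_0=1$ and zero odd moments.

A3) $m$ has bounded partial derivatives up to order five on $Q$.

A4) $X_t$ is uniform on $Q$.

We also make explicit the three conditions mentioned above.

B1) The window $x+H[-a,a]^d$ is contained in $Q$. We then call $(x,H)$ *admissible*.

B2) $K(\pm a)=0$.

B3) $\mu_2\neq0$.

The notation $\theta_{ij}\equiv0$ means that $\theta_{ij}$ vanishes at every admissible pair.

*Remark 2.1:* Without any one of B1–B3, the first equivalence in (2) already fails for $d=1$.

- For B1, take $m=1$, $x=1/2$, $h>1/2$ and the Epanechnikov kernel $K(u)=\frac34(1-u^2)_+$. Then $\theta_{01}=-h^{-2}K(1/(2h))\neq0$.
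- For B2, take $m=1$ and the uniform kernel. Then $\partial M_0/\partial h=-M_0/h$ almost surely, so $\theta_{01}=-1/h$.
- For B3, take $m(x)=x^2$. Then $\theta_{01}=2\mu_2h$, which vanishes when $\mu_2=0$.

## 3. The main idea: an exact identity

The weight attached to $Y_t$ in $\partial M_i/\partial h_j$ is itself a spatial derivative of a product kernel. To describe this kernel, define

$$L(u)=\frac1{\mu_2}\int_u^\infty sK(s)\,ds,\qquad w_{ij}(u)=\prod_{k\in\Xi\cap\{i,j\}}L(u_k)\prod_{k\in\Xi\setminus\{i,j\}}K(u_k).$$

For instance, the Epanechnikov kernel gives the biweight kernel $L(u)=\frac{15}{16}(1-u^2)_+^2$. To treat all the statistics together, put

$$D_{0j}=\partial_j^2,\quad c_0=\mu_2,\qquad\qquad D_{ij}=\partial_i\partial_j^2,\quad c_i=\mu_2^2\quad(i\in\Xi).$$

We state the identity for a general design, since the proof is the same.

**Proposition 1.** *Assume A1, A2 and B1–B3. Then $L$ vanishes outside $[-a,a]$, has integral one and first moment zero, and is nonnegative if $K$ is.*

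*Let the statistics (3) be computed from i.i.d. data with $E|Y_t|<\infty$, design density $f$ on $Q$ and regression function $g$. If $F=gf\in C^3(Q)$, then*

$$\theta_{ij}(x,H)=c_ih_j\int_{[-a,a]^d}(D_{ij}F)(x+Hu)\,w_{ij}(u)\,du. \tag{4}$$

*In particular, $\theta_{ij}\equiv0$ if and only if $D_{ij}F\equiv0$.*

### 3.1 The nonlinear effects

Under a uniform design $F=m$, and Proposition 1 becomes the identification theorem.

**Theorem 1.** *Consider model (1) under A1–A4 and B1–B3.*

*(i) For distinct $i,j\in\Xi$,*

$$\theta_{0j}\not\equiv0\iff j\in C,\qquad\quad\theta_{ij}\not\equiv0\iff j\in C,\ i\in J^j. \tag{5}$$

*(ii) At every admissible pair, for $j\in\Xi$ and $i\in\{0\}\cup\Xi$ with $i\neq j$,*

$$\theta_{ij}(x,H)=c_ih_j\{D_{ij}m(x)+\rho_{ij}\},\qquad|\rho_{ij}|\le\frac{a^2B_{ij}}2\,\|w_{ij}\|_1\Big(\sum_{k\in C}h_k\Big)^2, \tag{6}$$

*where $B_{ij}$ bounds the second order partial derivatives of $D_{ij}m$. The remainder $\rho_{ij}$ depends on $H$ only through the $h_k$ with $k\in C$.*

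*(iii) If $K\ge0$ and $D_{ij}m$ has no zero in the window, then $\theta_{ij}(x,H)\neq0$, whatever the size of the window.*

Since $J^j\subseteq I^j$, part (i) contains all the vanishing assertions of (2). Part (ii) gives the expressions (35) and (36) of GLP. It also shows that $\theta_{ij}(x,H)\neq0$ as soon as $|D_{ij}m(x)|$ exceeds the bound in (6).

*Remark 3.1:* The two differences between (2) and (5) are unavoidable. First, neither $x$ nor $H$ can be fixed in advance for all $m$.

- For $m(x)=(x_1-1/2)^3$, identity (4) gives $\theta_{01}=6\mu_2h_1(x_1-1/2)$. This vanishes at $x_1=1/2$ for every admissible $H$.
- For the Epanechnikov kernel,
$$\int\cos(\omega u)L(u)\,du=15\,\omega^{-5}\{(3-\omega^2)\sin\omega-3\omega\cos\omega\}.$$
This is positive at $\pi$ and negative at $2\pi$, so it has a zero $\omega_0$ in between. Given $h$, take $m(x)=\cos(\omega_0x_1/h)$. By (4), $\theta_{01}=0$ at every admissible pair with $h_1=h$.

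Second, $J^j$ cannot be replaced by $I^j$. For $m(x)=x_1^2+x_1x_2$ we have $1\in C$ and $2\in I^1$, but $\theta_{21}\equiv0$.

*Remark 3.2:* The running example of GLP is $m(x)=2x_1+x_2^2x_3+10x_4x_5x_6+e^{x_7}$. Here (4) gives

$$\theta_{02}=2\mu_2h_2x_3,\qquad\theta_{32}=2\mu_2^2h_2,\qquad\theta_{07}=\mu_2h_7e^{x_7}\int e^{h_7u}L(u)\,du,$$

and all the other expectations vanish. So, for $K\ge0$, statement (2) holds in this example at every admissible pair.

In fact, any failure of (2) is removed by an arbitrarily small change of $m$ which preserves the structure of the model.

**Corollary 1.** *Under the assumptions of Theorem 1, fix an admissible pair $(x,H)$ and let*

$$p(y)=\sum_{j\in C}y_j^2\Big(1+\sum_{i\in I^j}y_i\Big).$$

*For all but finitely many $\tau\in\mathbb R$, the regression function $m+\tau p$ has the same sets $C,A,U,I^1,\dots,I^d$ as $m$, and satisfies (2) at $(x,H)$.*

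By (4), each $\theta_{ij}(x,H)$ is continuous in $m$ for the $C^3$ norm. Hence, among the functions satisfying A3 with prescribed sets $C,A,U,I^1,\dots,I^d$, those for which (2) holds at $(x,H)$ form a relatively open and dense subset.

### 3.2 The linear effects

To make the linear covariates visible, GLP replace them by their square roots. Given $T\subseteq\Xi$, let $Z_{tk}=X_{tk}^{1/2}$ for $k\in T$ and $Z_{tk}=X_{tk}$ otherwise. Write $\theta_{ij}^T$ for the expectations obtained when $Z_t$ replaces $X_t$ in (3). The design is no longer uniform, but Proposition 1 still applies.

**Theorem 2.** *Consider model (1) under A1–A4 and B1–B3. Let $j\in T$ and $i\in\Xi\setminus\{j\}$. Then*

*(i) $\theta^T_{0j}\not\equiv0$ if and only if $j\notin U$;*

*(ii) for $i\notin T$, $\theta^T_{ij}\not\equiv0$ if and only if $i\in I^j$;*

*(iii) for $i\in T$, $\theta^T_{ij}\not\equiv0$ if and only if $j\notin U$.*

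*Remark 3.3:* The choices $T=A\cup U$ and $T=(A\cup U)\setminus\{i\}$ give assertions (19)–(21) in Theorem 2 of GLP, for $j\notin C$ and with non-vanishing understood as in (5). We keep the covariates of $C$ in the smoother, as in their formula (18). Discarding them can hide a linear effect: if $m(x)=x_2\cos(2\pi x_1)$, then $2\in A$ but $E(Y_t\mid X_{t2})=0$.

*Remark 3.4:* Theorem 2 also allows $j\in C$. With $T=\{j\}$, part (ii) identifies the whole of $I^j$, including the interactions in $I^j\setminus J^j$ which the untransformed $\theta_{ij}$ miss.

## A. Proofs

All the results rest on the two univariate identities in (7). Assumption A3 implies $m\in C^4(Q)$. Derivatives beyond the third are needed only for the bound in (6).

**Proof of Proposition 1:** We have $\mu_2L'(u)=-uK(u)$, so $L\in C^2[-a,a]$. Since $\mu_1=0$ and $K(\pm a)=0$, both $L$ and $L'$ vanish for $|u|\ge a$. Integrating by parts,

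$$\int L=-\int uL'=1,\qquad\int uL=-\frac12\int u^2L'=\frac{\mu_3}{2\mu_2}=0.$$

If $K\ge0$, then $L$ is nondecreasing on $[-a,0]$ and nonincreasing on $[0,a]$, so $L\ge0$.

For $|v|\neq ah$, direct differentiation gives

$$\frac v{h^2}K_h(v)=-\mu_2L_h'(v),\qquad\frac{\partial}{\partial h}K_h(v)=-\frac1h\{vK_h(v)\}'=\mu_2h\,L_h''(v), \tag{7}$$

where primes denote derivatives in $v$. Insert (7) into the derivative of (3) and condition on the covariates. For $i\in\Xi\setminus\{j\}$ this gives

$$\theta_{ij}=-\mu_2^2h_j\int F(x+v)\,L_{h_i}'(v_i)\,L_{h_j}''(v_j)\prod_{k\neq i,j}K_{h_k}(v_k)\,dv,$$

and for $i=0$ it gives

$$\theta_{0j}=\mu_2h_j\int F(x+v)\,L_{h_j}''(v_j)\prod_{k\neq j}K_{h_k}(v_k)\,dv.$$

By B1, both integrals extend over the whole box $H[-a,a]^d$. Integrate by parts twice in $v_j$ and, in the first formula, once in $v_i$. There are no boundary terms, because $L(\pm a)=L'(\pm a)=0$. The substitution $v=Hu$ yields (4).

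If $D_{ij}F\equiv0$, then $\theta_{ij}\equiv0$ by (4). Otherwise $D_{ij}F(x)\neq0$ at some interior point $x$ of $Q$. As $H\to0$, the pair $(x,H)$ becomes admissible and the integral in (4) tends to $D_{ij}F(x)$, by continuity and $\int w_{ij}=1$. Hence $\theta_{ij}\not\equiv0$. □

**Proof of Theorem 1:** By A4, $F=m$. Part (i) is then the last assertion of Proposition 1, by the definitions of $C$ and $J^j$. In part (iii), $w_{ij}$ is a probability density and the continuous function $D_{ij}m$ has constant sign on the window, so the integral in (4) is nonzero.

For part (ii), put $\psi=D_{ij}m$. If $k\notin C$, then $m$ is affine in its $k$-th argument, and so is $\psi$. Every factor of $w_{ij}$ has integral one and first moment zero, so integrating over $u_k$ amounts to setting $u_k=0$ in $\psi(x+Hu)$. We may therefore replace $H$ inside the integral in (4) by the matrix $H_C$ obtained by setting $h_k=0$ for $k\notin C$. Using the same moments again,

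$$\rho_{ij}=\int\{\psi(x+H_Cu)-\psi(x)-\nabla\psi(x)\cdot H_Cu\}\,w_{ij}(u)\,du.$$

By the first order Taylor formula, the expression in braces is at most $\frac12B_{ij}\big(a\sum_{k\in C}h_k\big)^2$ in absolute value. This proves (6). □

**Proof of Corollary 1:** The sets in question are determined by which of the operators $\partial_k$ and $\partial_k\partial_l$ annihilate the regression function. The monomials of $p$ are $y_j^2$ and $y_iy_j^2$, with $j\in C$ and $i\in I^j$. Hence any of these operators which annihilates $m$ also annihilates $p$. Any of them which does not annihilate $m$ annihilates $m+\tau p$ for at most one $\tau$. So the sets are unchanged for all but finitely many $\tau$, and the vanishing assertions of (2) follow from Theorem 1(i).

Now let $j\in C$ and $i\in\{0\}\cup I^j$. The function $D_{ij}p$ is affine and at least $2$ on $Q$. By (4), replacing $m$ with $m+\tau p$ adds $\tau c_ih_jD_{ij}p(x)$ to $\theta_{ij}(x,H)$. The result is zero for exactly one $\tau$, and there are finitely many pairs $(i,j)$. □

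**Proof of Theorem 2:** Put $y_k=z_k^2$ for $k\in T$ and $y_k=z_k$ otherwise. The density of $Z_t$ is $f(z)=\prod_{k\in T}2z_k$, which is positive in the interior of $Q$, and $F(z)=f(z)m(y)$ belongs to $C^3(Q)$. By Proposition 1, it suffices to decide when $D_{ij}F\equiv0$. For $j\in T$, the chain rule gives

$$\partial_j^2F(z)=f(z)\,(S\partial_jm)(y),\qquad\text{where}\quad Sq=6q+4y_j\partial_jq. \tag{8}$$

The operator $S$ is injective on $C^1(Q)$, because $y_j^{1/2}Sq=4\,\partial_j(y_j^{3/2}q)$ and $y_j^{3/2}q$ vanishes at $y_j=0$. Thus $\partial_j^2F\equiv0$ if and only if $\partial_jm\equiv0$, which is (i).

If $i\notin T$, differentiating (8) gives $D_{ij}F(z)=f(z)(S\partial_i\partial_jm)(y)$, and injectivity gives (ii).

If $i\in T$, then (8) vanishes on the face $z_i=0$. So $\partial_i\partial_j^2F\equiv0$ if and only if $\partial_j^2F\equiv0$, and (iii) follows from (i). □

## References

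Chaudhuri P., Marron J.S. (2000) Scale space view of curve estimation. *The Annals of Statistics*, 28, 408–428.

Giordano F., Lahiri S.N., Parrella M.L. (GLP) GRID for model structure discovering in high dimensional regression. DiSES Working Paper 3.231, Università degli Studi di Salerno.

Giordano F., Lahiri S.N., Parrella M.L. (2020) GRID: a variable selection and structure discovery method for high dimensional nonparametric regression. *The Annals of Statistics*, 48, 1848–1874.

Goldstein L., Reinert G. (1997) Stein's method and the zero bias transformation with application to simple random sampling. *The Annals of Applied Probability*, 7, 935–952.

Lafferty J., Wasserman L. (2008) Rodeo: sparse, greedy nonparametric regression. *The Annals of Statistics*, 36, 28–63.

Ruppert D., Wand M.P. (1994) Multivariate locally weighted least squares regression. *The Annals of Statistics*, 22, 1346–1370.

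Strähl C., Ziegel J.F., Dümbgen L. (2018) Local estimation of a multivariate density and its derivatives. arXiv:1812.09322.

Tanaka N. (2026) Regression functions as fields on covariate space: evolution equations, the Hessian, and identification. arXiv:2610.37500.
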